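# Spurious Fixed Point Clusters for Linear Regression: Sample Size, Dimension and the Limit of Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression Fixed Point Cluster (FPC) consists of exactly those data points whose squared residuals from its own least squares fit are at most $c$ times its own error variance. Such subsets also arise by chance. For $n$ points, $d$ regression coefficients and $c>3$, their size is governed by $d+\log\binom nd/I(c)$, where $I$ is an explicit function. A finite sample inequality, valid for every design and all independent responses with positive densities, shows that substantially larger FPCs are improbable wherever the density is flat across their strip.

For homogeneous Gaussian data, the formula gives the size of the largest spurious FPC to first order if $c$ is fixed and $d=o(n)$. Its relative error is also arbitrarily small if $d\le n/2$ is proportional to $n$ and $c$ is a large constant. For $d=o(n)$ and designs that are not concentrated near a hyperplane, the same size is the minimax limit for locating a thin stable cluster in a Gaussian background: above it the largest thin FPC succeeds, and below it no method does.

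**Keywords:** Clusterwise linear regression; Cluster validation; Curse of dimensionality; Chebyshev fit; Minimax threshold.

## 1. Introduction

A cluster is of interest only if chance would not have produced it. This matters especially for a method that examines every data subset separately. Hennig (2002) calls a subset of a regression dataset a Fixed Point Cluster if it coincides with the set of non-outliers with respect to its own fit. A tuning constant $c$ determines what an outlier is. Neither the number of clusters nor a model for the remaining data is needed, but homogeneous data may contain many FPCs.

Hennig (2002, Section 3.5) points out that a theory relating $c$ to the sample size $n$ and the number $p$ of regressors is missing. In its place he fits to simulations the rule

$$c(n,p)=3+\frac{33}{[2^{-(p-1)/2}n]^{1/3}}+\frac{2900000}{[2^{-(p-1)/2}n]^{3}},\tag{1}$$

according to which a moderate $c$ requires $n$ to grow exponentially with $p$.

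The present paper develops such a theory. With $d=p+1$, its central quantity is

$$m^*=d+\frac{\log\binom nd}{I(c)},\qquad I(c)\approx\frac12\log\frac{2c}{\pi e}.\tag{2}$$

There are three results.

1. A thin FPC substantially larger than $m^*$ is significant. This follows from an inequality without unspecified constants, which holds for every $n$, $p$ and design and accounts for the search over all subsets (Theorem 3.1).
2. Homogeneous Gaussian data do contain spurious FPCs of size about $m^*$, and no larger ones. This is proved for $d=o(n)$, and for $d\le n/2$ proportional to $n$ if $c$ is large (Theorem 3.3). In particular, the exponential dependence in (1) is not needed.
3. For $d=o(n)$ and well spread designs, $m^*$ is a limit for every method. Thin stable clusters above this size in a Gaussian background are located by FPC analysis. Below it, there are such clusters that no estimator locates (Theorem 3.5).

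Earlier theory concerns fixed dimension and clusters that contain a fixed share of the data. See Hennig (2003) for FPCs, Müller and Garlipp (2005) for redescending M-estimators, and Johansen and Nielsen (2013) for the behavior of iterated outlier rejection near the true parameter. Stewart (1995) and Moisan and Stival (2004) bound the probability of chance fits under a specified uniform background. For $p=0$, (2) resembles the law of Erdős and Rényi (1970).

In proportional dimension, Shmalo (2026) determines the exponential order of the least singular value among the square row submatrices of a Gaussian matrix. This measures how nearly coplanar a minimal subset can be, whereas a large FPC needs many surplus points, an otherwise empty strip and an exact fixed point. Compton and Schramm (2026) study a planted regression component without error variance, where $d+1$ points identify the hyperplane and the difficulty is computational.

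The main new idea is to compare the probability that a set is an FPC with the probability that its narrowest covering strip contains no further point. The number of sets with the second property does not depend on the data, as shown by Krivulin (1992); see also Clarkson (1993). The existence proofs use two known devices: the combination of second moments with concentration (Frieze 1990), and the transfer from a planted model (Achlioptas and Coja-Oghlan 2008).

Section 2 gives the definitions and Section 3 the results. In Section 4, (2) is compared with (1) and a real cluster is assessed. All proofs are in the appendix.

## 2. Fixed Point Clusters and the Function I

Let $(x_i,y_i)$, $i=1,\dots,n$, be data with $x_i\in\mathbb R^p\times\{1\}$. Throughout,

$$c>3,\qquad d=p+1,\qquad D=\log\binom nd .$$

The *strip* $(\beta,t)$ is the set $\{(x,y):|y-x'\beta|\le t\}$, and $t$ is its *half-width*. For an index set $S$, write $m=|S|$ and $k=m-d$. Let $X_S$ be its design matrix, $\hat\beta_S$ its least squares estimator, and

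$$t_S^2=\frac ck\sum_{i\in S}(y_i-x_i'\hat\beta_S)^2 .$$

**Definition 2.1** (Hennig 2002) *A set $S$ with $k\ge1$ and $\operatorname{rank}X_S=d$ is an FPC if it consists of exactly the data points in the strip $(\hat\beta_S,t_S)$.*

A *theoretical FPC* of a distribution is a strip that reproduces itself in the same way through the regression and error variance functionals of the distribution conditioned on it. The similarity of two sets is $s_*(S,T)=2|S\cap T|/(|S|+|T|)$.

Define

$$\lambda(t)=\log\int_0^1e^{-t^2u^2/2}\,du,\qquad I(c)=\max_{t\ge0}\Big(-\frac{t^2}{2c}-\lambda(t)\Big),\qquad I(c,t)=I(c)+\frac{t^2}{2c}+\lambda(t).$$

Let $V(t)$ be the second moment of the density proportional to $e^{-t^2u^2/2}$ on $[0,1]$. It decreases strictly from $1/3$ to $0$, and $\lambda'(t)=-tV(t)$. Hence the maximum is attained only at the solution $\tau$ of $V(\tau)=1/c$. Furthermore $I(c)>0$, and $I(c,t)$ decreases from $I(c)$ to $0$ on $[0,\tau]$ and then increases to infinity.

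The equation $V(\tau)=1/c$ says that $(\beta_0,\tau\sigma)$ is a theoretical FPC of the *homogeneous model*

$$y_i=x_i'\beta_0+\sigma\epsilon_i,\qquad \epsilon_i\ \text{independent }\mathcal N(0,1).\tag{3}$$

The choice $t=\sqrt c$ and the elementary bound $\lambda(t)\ge-\log(1+t)$ give

$$\tfrac12\log\frac{2c}{\pi e}\le I(c)\le\tfrac12\log c+O(1).$$

For example, $I(6.635)\approx0.232$ and $I(10)\approx0.427$.

## 3. The Size of Spurious Clusters

### 3.1 A Finite Sample Inequality

Let the $x_i$ be arbitrary and fixed. Let the $y_i$ be independent with positive densities, written as

$$f_i(y)=h_i(y)\exp\big(-(y-x_i'\beta_0)^2/(2\sigma^2)\big).$$

The reference values $\beta_0$ and $\sigma\in(0,\infty]$ are arbitrary but nonrandom. For $\sigma=\infty$ we have $h_i=f_i$. For an FPC $S$, put

$$\omega(S)=\sum_{i\in S}\big(\sup\log h_i-\inf\log h_i\big),$$

where the extrema are taken over $[x_i'\hat\beta_S-t_S,\ x_i'\hat\beta_S+t_S]$. This measures how much structure the true distribution has across the strip. It vanishes under (3). Finally, let

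$$W(S)=\exp\Big(k\,I(c,t_S/\sigma)-\frac{(d+1)t_S^2}{2\sigma^2}-\omega(S)\Big).$$

**Theorem 3.1** *For every $m=d+k$ with $d<m\le n$,*

$$E\sum_{S\text{ FPC},\ |S|=m}W(S)\ \le\ \binom{n-k}{d}.$$

Markov's inequality and $\sum_k1/(k(k+1))=1$ give the following consequence.

**Corollary 3.2** *With probability at least $1-\delta$, all FPCs simultaneously satisfy*

$$\omega(S)>k\,I(c,t_S/\sigma)-\frac{(d+1)t_S^2}{2\sigma^2}-\log\Big[\frac{k(k+1)}{\delta}\binom{n-k}{d}\Big].$$

*In particular, under (3) the probability that some FPC has $\mathcal P(S)\le\delta$ is at most $\delta$, where*

$$\mathcal P(S)=k(k+1)\binom{n-k}d\exp\Big(-k\,I(c,t_S/\sigma)+\frac{(d+1)t_S^2}{2\sigma^2}\Big).\tag{4}$$

Thus (4) is a valid p-value, however $S$ was found. It increases with $t_S/\sigma$ on $[0,\tau]$, so $\sigma$ may be replaced by any lower bound that is at least $t_S/\tau$. Random designs are covered by conditioning.

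### 3.2 Homogeneous Populations

From now on $n\to\infty$, and $d$ may depend on $n$. "With high probability" (whp) means with probability tending to one.

Suppose first that regressors and response are i.i.d. with a nonsingular joint Gaussian distribution, as in the simulations behind (1). Let $S_0$ be the set of points in the strip $(\beta_0,\tau\sigma)$. Using the similarity cutoff of Hennig (2002), call an FPC *spurious* if $s_*(S,S_0)<0.85$. Let $M$ be the size of the largest spurious FPC, with $M=d$ if there is none.

**Theorem 3.3** *Consider jointly Gaussian data.*

*(a) If $c>3$ is fixed and $d=o(n)$, then $(M-d)I(c)/D\to1$ in probability.*

*(b) For all $\gamma,\varepsilon>0$ there is $c_0$ such that, for every fixed $c\ge c_0$ and $\gamma n\le d\le n/2$, whp*

$$1-\varepsilon\le (M-d)I(c)/D\le1+\varepsilon .$$

Suppose that clusters of at least $n/5$ points are sought. By (a), every $c>3$ eventually excludes spurious ones if $p=o(n)$. By (b), a sufficiently large constant $c$ still does so if $p/n$ converges to any number below $1/5$.

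Gaussian regressors are not essential if attention is restricted to thin clusters. Let $\|v\|^2=n^{-1}\sum_i(x_i'v)^2$. Call a sequence of full rank designs *spread* if, for every $\delta>0$, there is $\eta>0$ such that for large $n$

$$\#\{i:|x_i'v|\le\eta\|v\|\}\le\delta n\qquad\text{for all }v\ne0.\tag{5}$$

**Theorem 3.4** *Assume (3) with a spread design, $d=o(n)$ and fixed $c>3$. Let $t_n\to0$ and $nt_n/D\to\infty$. Then the largest FPC of half-width at most $\sigma t_n$ has $(1+o_P(1))D/I(c)$ points.*

### 3.3 Comparison with Arbitrary Methods

One might suspect that another method could find genuine clusters smaller than $m^*$. To examine this, we insert a thin cluster into model (3) with $\beta_0=0$ and $\sigma=1$. Let $\varphi$ be the standard Gaussian density and $\nu=2/(c-1)$.

A *profile* is a measurable function $g$, bounded and bounded away from zero, with $g=1$ outside $[-1,1]$ and $\int_{-1}^1g=2$. Put

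$$G(z,s)=s^{-\nu}\int\Big(1-\frac{(u-z)^2}{s^2}\Big)_+g(u)\,du .$$

The profile is *stable* if there are $0<s_1<s_0<s_2\le1$ such that $(0,s_0)$ is the unique maximizer of $G$ on $\mathbb R\times[s_1,s_2]$. Local maxima of such functions are fixed points, see Lemma A.1.

Given a stable profile and $\rho>0$, define $t$ and $\mu$ by

$$\mu=nt\varphi(0),\qquad \mu\int_{-s_0}^{s_0}g=\rho\,\frac D{I(c)} .$$

Let $r_n=1/\log(n/d)$, so that $t=o(r_n)$ if $d=o(n)$. For $\|\beta\|\le r_n$, obtain the distribution $P_\beta$ from (3) as follows. Whenever $|x_i'\beta|\le1$, the mass of $y_i$ on the interval $x_i'\beta\pm t$ is redistributed proportionally to $g((y-x_i'\beta)/t)$. By Lemma A.2, this creates a theoretical FPC of expected size $(\rho+o(1))D/I(c)$ under the assumptions of the next theorem.

**Theorem 3.5** *Let the design be spread, $d=o(n)$ and $c>3$ fixed.*

*(a) If $\rho>1$, then for every stable profile there is $K$ such that, whp under $P_\beta$ and uniformly in $\beta$, FPCs of half-width at most $t$ exist and every largest one satisfies $\|\hat\beta_S-\beta\|\le Kt$.*

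*(b) If $\rho<1$, then there is a stable profile such that, for every estimator $\tilde\beta$ and every $K$,*

$$\inf_{\|\beta\|\le r_n}P_\beta(\|\tilde\beta-\beta\|\le Kt)\to0 .$$

The estimator in (b) may use $g$ and $t$. The profile there has Gaussian shape on $[-1,1]$, so the cluster that cannot be found is of the kind that clusterwise regression is designed for.

## 4. Choice of c and an Application

If clusters of at least $n_{\min}$ points are sought, the results suggest choosing $c$ somewhat above the solution $c^*$ of

$$(n_{\min}-d)\,I(c^*)=\log\binom nd .\tag{6}$$

Table 1 compares (6) with (1) for $n_{\min}=n/5$, the value used by Hennig (2002).

Table 1: $c^*$ from (6), with $c(n,p)$ from (1) in parentheses

| | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|
| $n=50$ | 25.3 (35.2) | 71.9 (78.7) | 262 (199.9) |
| $n=100$ | 11.0 (13.0) | 17.5 (19.2) | 28.5 (35.2) |
| $n=200$ | 7.1 (9.0) | 9.1 (10.4) | 11.6 (13.0) |

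Although (6) has no fitted constant, it reproduces the pattern of the empirical rule. The agreement is poorer for $p=0$, and for $n=25$, $p=2$, where (1) extrapolates far beyond the simulated values of $c$. At these sample sizes the table is only an illustration, and the rigorous statement is (4).

For the tone perception data, with $n=150$, $p=1$ and $c=10.07$, Hennig (2002) reports an overtone tuning cluster with 74 points and error variance 0.0002. Hence $t_S<0.051$. Under any homogeneous model with $\sigma\ge0.1$, formula (4) gives $\mathcal P(S)<10^{-5}$. The irregular regressor values of these data do not affect this statement.

## 5. Conclusion

The size (2) links the dimension, the sample size and the outlier constant. It underlies a finite sample test for FPCs and describes the largest chance clusters. In the setting of Theorem 3.5 it is also the smallest cluster size for which any method can guarantee success.

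Two limitations remain. If both $c$ and $n/d$ stay moderate, upper bounds hold, but sharpness of (2) is not claimed. Furthermore, the theorems concern the set of all FPCs. The upper bounds therefore apply to the output of any algorithm, while the existence statements do not say that random starts find these clusters quickly.

## Appendix

By equivariance, take $\beta_0=0$ and $\sigma=1$. For $\sigma=\infty$ in Theorem 3.1, omit all Gaussian factors. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$. Jointly Gaussian data are taken to be standard Gaussian.

### Proof of Theorem 3.1

Part 1 counts certain comparison sets, and Parts 2 and 3 compare FPCs with them. Up to Part 4, assume that any $d$ of the $x_i$ are linearly independent. The intercept plays no role in these parts.

**Part 1.** Let $|B|=d+1$. The kernel of $X_B'$ is spanned by a vector with entries $\pm\det X_{B\setminus\{i\}}$. Let $e_B$ be its sign vector. Almost surely there is a unique representation

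$$y_B=X_B\beta\pm te_B,\qquad t>0 .$$

Call $(\beta,t)$ the strip of $B$. The Jacobian of this representation is $\Delta_B=\sum_{i\in B}|\det X_{B\setminus\{i\}}|$. Almost surely no further point lies on the boundary of the strip.

We use the characterization and uniqueness of Chebyshev fits (Cheney 1966, Chapter 2). Every $T$ with $|T|>d$ contains a set $B$ whose strip covers $T$, and any such strip is the unique narrowest strip covering $T$. Hence $B$ is almost surely unique.

Call $S$ *closed* if it is the set of all points in the strip of some $B$, and let $a_m$ be the number of closed sets of size $m$. Counting the sets $T$ of size $j$ according to their $B$ gives

$$\sum_m a_m\binom{m-d-1}{j-d-1}=\binom nj,\qquad j=d+1,\dots,n .$$

This system is triangular. By Vandermonde's identity its solution is $a_m=\binom{n-m+d}{d}=\binom{n-k}d$, which is Krivulin's count. It therefore suffices to show, for each $S$, that

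$$E\big[W(S);\,S\text{ is an FPC}\big]\le P(S\text{ is closed}).\tag{7}$$

**Part 2.** Let $\mathcal R\subset\mathbb R^S$ be the $k$-dimensional kernel of $X_S'$. Put $t(r)=\sqrt{c/k}\,|r|$ and

$$A=\{r\in\mathcal R:\ \max_i|r_i|\le t(r)\le1\}.$$

Write $\Gamma_S=\det(X_S'X_S)^{1/2}$. For $H\subset S$ with $|H|=d$, let $\delta_H=|\det X_H|/\Gamma_S$. The Cauchy–Binet formula gives $\sum_H\delta_H^2=1$.

Complementary minors of an orthogonal matrix have equal modulus. Thus the coordinate projection $\mathcal R\to\mathbb R^{S\setminus H}$ multiplies volumes by $\delta_H$. It maps $A$ into $\{u\in[-1,1]^k:|u|^2\le k/c\}$, whose volume is at most

$$\int_{[-1,1]^k}e^{\tau^2(k/c-|u|^2)/2}\,du=2^ke^{-kI(c)} .$$

So $\delta_H\operatorname{vol}(A)\le2^ke^{-kI(c)}$. Multiplying by $\delta_H$ and summing gives

$$\operatorname{vol}(A)\le2^ke^{-kI(c)}\sum_H\delta_H\le2^ke^{-kI(c)}\binom md^{1/2}.\tag{8}$$

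**Part 3.** For a strip $(\beta,t)$, let $h_i^-$ and $h_i^+$ be the infimum and supremum of $h_i$ on $x_i'\beta\pm t$. Define the measure

$$d\pi=kt^{k-1}\prod_{i\in S}e^{-(x_i'\beta)^2/2}\prod_{i\notin S}P(|y_i-x_i'\beta|>t)\;d\beta\,dt$$

and the integral

$$Z=\int e^{k\lambda(t)-(d+1)t^2/2}\prod_{i\in S}h_i^-\,d\pi .$$

On the left side of (7), substitute $y_S=X_S\beta+r$ with $r\in\mathcal R$. The Jacobian is $\Gamma_S$, and $|y_S|^2=|X_S\beta|^2+kt(r)^2/c$. The residual vectors with $\max|r_i|\le t(r)\le t$ form the set $tA$. Therefore

$$E[W(S);\,S\text{ is an FPC}]\le\Gamma_S\operatorname{vol}(A)\int We^{-kt^2/(2c)}\prod_{i\in S}h_i^+\,d\pi\le\Gamma_S\operatorname{vol}(A)\,e^{kI(c)}Z .$$

By (8), this is at most $2^k\sum_H|\det X_H|\,Z$.

On the right side of (7), split the event according to $B\subset S$ and the sign in the representation of $y_B$. Since $e^a+e^{-a}\ge2$, the density of $y_B$, summed over both signs, is at least

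$$2e^{-(d+1)t^2/2}\prod_{i\in B}h_i^-e^{-(x_i'\beta)^2/2}.$$

For the same reason, each of the $k-1$ points of $S\setminus B$ lies in the strip with probability at least $2te^{\lambda(t)}h_i^-e^{-(x_i'\beta)^2/2}$. Now $\sum_B\Delta_B=k\sum_H|\det X_H|$ and $\lambda\le0$. Hence

$$P(S\text{ is closed})\ge2^k\sum_H|\det X_H|\,Z,$$

which proves (7).

**Part 4.** Approximate an arbitrary design by designs in general position, keeping the law of $y$ fixed. Almost surely, all inequalities defining an FPC of the original design are strict. (For $k=1$ this uses $c>1$.) Such an FPC therefore persists under small perturbations.

Each term of $\omega(S)$ is monotone in the two endpoints of its interval, and hence continuous at almost every pair of endpoints. These endpoints have a joint density. So $W(S)$ converges almost surely, and Fatou's lemma completes the proof. ∎

### Proof of the Upper Bounds in Theorem 3.3

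**Part 1: A first moment.** For a strip $(\beta,t)$, put

$$R^2=1+\sum_{j\le p}\beta_j^2,\qquad s=t/R,\qquad b=\beta_d/R .$$

With $U$ uniform on $[-1,1]$, let $\chi=E\exp(-bsU-s^2U^2/2)$. The strip has probability $\alpha=2s\varphi(b)\chi\le t$. Define

$$J=I(c)+\frac{t^2}{2c}+\log\chi=I(c,s)+\frac{t^2-s^2}{2c}+\big(\log\chi-\lambda(s)\big).\tag{9}$$

All three terms on the right are nonnegative, the last being the logarithm of an average of $\cosh(bsU)$. We claim that, for $j\ge0$,

$$E\,\#\{\text{FPCs of size }m\text{ with }J\ge j\}\le Ck^2(\log n)\,e^{D-(k-1)j}.\tag{10}$$

Given $X_S$, the residual vector is standard Gaussian on $\mathcal R$ and independent of $\hat\beta_S$. By (8), on the event that $S$ lies in its own strip, the conditional density of $t_S$ is at most

$$\binom md^{1/2}(2t\varphi(0))^ke^{-kI(c)-kt^2/(2c)}\,\frac kt=\binom md^{1/2}\alpha^ke^{-kJ}R^ke^{kb^2/2}\,\frac kt .$$

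The other points avoid the strip with probability $(1-\alpha)^{n-m}$. We use

$$\binom nm\binom md=\binom nd\binom{n-d}k,\qquad \binom{n-d}k\alpha^k(1-\alpha)^{n-m}\le\min(1,nt).$$

If $J\ge j$, then also $e^{-kJ}\le e^{-(k-1)j}(1+t)e^{-t^2/(2c)}$. Integration over $t$ bounds the left side of (10) by

$$Ck(\log n)\,e^{D-(k-1)j}\binom md^{-1/2}E\big[R^ke^{kb^2/2}\big].$$

By standard regression theory, the values $R$ and $b$ belonging to $\hat\beta_S$ are independent, with $b\sim\mathcal N(0,1/m)$. Moreover $R^2-1$ is a ratio of independent $\chi^2_p$ and $\chi^2_{k+1}$ variables. Thus

$$E\big[R^ke^{kb^2/2}\big]=\frac{\sqrt\pi\,\Gamma(m/2)}{\Gamma(d/2)\Gamma((k+1)/2)}\sqrt{\frac md}\le Ck\binom md^{1/2},$$

because $\Gamma(l/2)\asymp2^{-l/2}l^{-3/4}\sqrt{l!}$. This proves (10).

Since $D\ge\log n$, summation over $k$ shows that for fixed $j,\varepsilon>0$, whp

$$\text{every FPC with }J\ge j\text{ has }k\le(1+\varepsilon)D/j.\tag{11}$$

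**Part 2: Case (a).** By (9), $J\to0$ forces $s\to\tau$, $t\to\tau$ and $b\to0$. The strip then differs from $(0,\tau)$ by a set of vanishing probability. Strips have Vapnik–Chervonenkis dimension $O(d)=o(n)$, so the uniform law of large numbers applies. Hence there is $j>0$ such that whp all spurious FPCs have $J\ge j$. By (11), their size is at most $d+2D/j=o(n)$.

If $J\le I(c)/(1+\varepsilon)$, then (9) confines $s$ to a compact subset of $(0,\infty)$ and bounds $b$. So $\alpha\ge\kappa$. The expected number of such FPCs with at most $d+2D/j$ points is at most $\sum_m\binom nm(1-\kappa)^{n-m}\to0$, the sum running over these sizes. Now (11) gives $M-d\le(1+\varepsilon)^2D/I(c)$ whp.

**Part 3: Case (b).** Suppose $s-|b|\le6$. If $s\le12$, then $\chi\ge e^{\lambda(s)}\ge1/13$. If $s>12$, then $|b|\ge s/2$ and $\chi\ge1/2$. Thus $J\ge I(c)-\log13$, and (11) gives the required bound for large $c$.

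Suppose $s-|b|>6$. Then $1-\alpha<2^{-28}$, and the expected number of such FPCs with $m\le0.95n$ is at most $2^{n-28n/20}\to0$. For large $c$ we have $|S_0|\ge0.95n$ whp, so FPCs with $m>0.95n$ are not spurious. ∎

### Three Lemmas

The first lemma uses a continuous counterpart of the function in the convergence proof of Hennig (2002). Let

$$Q(\beta,t)=\sum_{i=1}^n\Big(1-\frac{(y_i-x_i'\beta)^2}{t^2}\Big)_+-d,\qquad\Psi(\beta,t)=t^{-\nu}Q(\beta,t).$$

**Lemma A.1** *Suppose that the maximum of $\Psi$ over a compact subset of $\mathbb R^d\times(0,\infty)$ is positive and is not attained on the boundary. Then every maximizer is the strip of an FPC, and this FPC has $k=cQ/(c-1)$.*

*Proof.* Let $S$ be the set of points in the maximizing strip. Define $\Psi_S$ like $\Psi$, but with the sum restricted to $S$ and without positive parts. Then $\Psi_S\le\Psi$, with equality at the maximizer. So the gradient of $\Psi_S$ vanishes there.

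The derivative in $\beta$ gives the normal equations. With $T=\sum_S(y_i-x_i'\beta)^2/t^2$, the derivative in $t$ gives $\nu(k-T)=2T$, that is, $T=k/c$. Hence $Q=k(1-1/c)$ and $k>0$.

If $X_Sv=0$ for some $v\ne0$, then $\Psi_S$ is constant in direction $v$, and the maximum of $\Psi$ is also attained on the boundary. So $X_S$ has full rank. ∎

With the sum replaced by its expectation and the term $-d$ omitted, the same proof produces a theoretical FPC of the average distribution of the $(x_i,y_i)$.

In the setting of Section 3.3, choose coordinates with $X'X=nI_d$, so that $\|v\|$ is the Euclidean norm. Note that $\mu\asymp D\sim d\log(n/d)$, so $d=o(\mu)$.

**Lemma A.2** *Let the design be spread, $d=o(n)$, $g$ stable and $\rho,\delta>0$. There is $\kappa>0$ such that for large $n$ and all $\|\beta\|\le r_n$, with $P_\beta$-probability at least $1-e^{-\kappa\mu}$, some FPC has half-width at most $t$ and size within a factor $1\pm\delta$ of $\rho D/I(c)$. Moreover, $P_\beta$ has a theoretical FPC $(\beta+o(t),(s_0+o(1))t)$ of expected size $(\rho+o(1))D/I(c)$.*

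*Proof.* Put $u_i=(y_i-x_i'\beta)/t$. These variables are independent, with densities bounded by $Ct$. Fix $\eta>0$.

**Part 1.** For fixed $L$, consider the intersections of $\{(x,u):|u|\le L\}$ with two half-spaces. We show that, outside probability $e^{-\kappa\mu}$, the number of points $(x_i,u_i)$ in each such set is within $\eta\mu$ of its mean.

The counts have variance $O(\mu)$. By symmetrization (van der Vaart and Wellner 1996, Lemma 2.3.7), it suffices to bound the counts with independent random signs by $\eta\mu/4$. Outside probability $e^{-\mu}$, at most $C\mu$ points have $|u_i|\le L$. By Sauer's lemma, the sets cut out at most $(C\mu/d)^{Cd}=e^{o(\mu)}$ subsets of these points. Hoeffding's inequality and a union bound give the claim.

**Part 2.** We show that for large $L$, outside probability $e^{-\mu}$, no $v$ with $\|v\|\le1$ admits more than $\eta\mu$ indices with

$$|u_i|>L,\qquad|u_i-x_i'v|\le1.\tag{12}$$

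If some $v$ does, replace it by the shortest vector satisfying (12) for the same indices. This vector is the shortest solution of at most $d$ equations $x_i'v=u_i\pm1$. There are at most $(2en/d)^d\le e^{C\mu}$ such systems.

Condition on the variables in one system whose solution has $\|v\|\le1$. Only indices with $|x_i'v|>L-1$ can satisfy (12), and there are at most $n/(L-1)^2$ of them. Those outside the system do so independently, each with probability at most $Ct$. The probability that $\eta\mu/2$ of them do is at most $[C/(\eta(L-1)^2)]^{\eta\mu/2}$. A large $L$ gives the claim.

**Part 3.** We have $(1-a^2/s^2)_+=\int_0^1 1[|a|\le s\sqrt z]\,dz$. Thus Parts 1 and 2 control $Q-EQ$ uniformly over the strips $(\beta+tv,ts)$ with $\|v\|\le1$ and $s_1\le s\le s_2$.

For all but $o(n)$ indices, uniformly in $\beta$ and $v$, both $x_i'\beta$ and $tx_i'v$ are $o(1)$. For these indices the density of $u_i$ across the strip is $(1+o(1))t\varphi(0)g(u)$. Consequently, outside probability $e^{-\kappa\mu}$,

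$$\sup_{v,s}\Big|\frac{s^{-\nu}Q(\beta+tv,ts)}\mu-\frac1n\sum_iG(x_i'v,s)\Big|\le C\eta .$$

The function $G$ is continuous and does not depend on $z$ for $|z|\ge2$. By stability and (5), the average on the right is at most $G(0,s_0)$ minus a positive constant outside any fixed neighborhood of $(0,s_0)$. For small $\eta$, Lemma A.1 therefore gives an FPC inside that neighborhood.

Stationarity of $G(0,\cdot)$ at $s_0$ means $s_0^\nu G(0,s_0)=(1-1/c)\int_{-s_0}^{s_0}g$. So $k=cQ/(c-1)$ has the stated size. The same argument for expectations gives the theoretical FPC. ∎

**Lemma A.3** *Let $g(u)=\exp(-\theta^2u^2/2-\lambda(\theta))$ on $[-1,1]$. For $\theta>\tau$ close enough to $\tau$, this profile is stable with $s_0=\tau/\theta$. As $\theta\downarrow\tau$,*

$$\int_{-1}^1g\log g\Big/\int_{-s_0}^{s_0}g\ \to\ I(c).$$

*Proof.* Put $q(u)=(u^2-s^2)_+$ and $\psi(u)=\frac12[q(u-z)+q(u+z)]-q(u)$. Convexity gives $\psi\ge0$. Since $g-1$ is even and has integral zero,

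$$s^{2+\nu}\big(G(z,s)-G(0,s)\big)=\int_{-1}^1(g-1)\psi .$$

Choose a small $z_0>0$ such that $g<1$ on $1-2z_0\le|u|\le1$ for all $\theta$ near $\tau$. Let $0<|z|\le z_0$ and $1-z_0\le s\le1$. Then $\psi$ vanishes for $|u|\le s-|z|$ and is positive for $s-|z|<|u|\le s$. So the integral is negative.

For $s=1$ and any $z\ne0$, the function $\psi$ is even, convex and nonconstant on $[-1,1]$, while $g$ decreases strictly in $|u|$. The integral is again negative. By compactness, it stays negative for $z_0\le|z|\le2$, for $s$ in some interval $[s_1,1]$, and for $\theta$ near $\tau$. Thus $G(z,s)<G(0,s)$ for all $z\ne0$ and these $s,\theta$.

The derivative of $G(0,s)$ has the sign of $V(\theta s)-1/c$. Hence the profile is stable as soon as $s_1<\tau/\theta<1$. At $\theta=\tau$, the two integrals in the lemma equal $2I(c)$ and $2$. ∎

### Proof of Theorems 3.4 and 3.5

Write $P$ and $E$ for the homogeneous model.

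**Part 1: Upper bound in Theorem 3.4.** Apply Corollary 3.2 with $\delta=e^{-\sqrt D}$ and $\omega=0$. Whp, every FPC of half-width at most $t_n$ satisfies

$$k(I(c)-o(1))\le(1+o(1))D+\log(k(k+1)).$$

Since $d=o(D)$, the bound follows.

**Part 2: Theorem 3.5(a).** By Lemma A.2, a largest FPC $S$ of half-width at most $t$ has $k\ge(1+\rho)D/(2I(c))$ whp. Corollary 3.2, now applied under $P_\beta$, gives $\omega(S)\ge\kappa\mu$ whp.

Each term of $\omega(S)$ is bounded, and it vanishes unless the intervals $x_i'\hat\beta_S\pm t$ and $x_i'\beta\pm t$ meet. Put $v=(\hat\beta_S-\beta)/t$. It follows that at least $\kappa'\mu$ indices satisfy $|x_i'v|\le2$ and $|u_i|\le3$, for a constant $\kappa'>0$.

By (5), for large $K$ and every fixed $v$ with $\|v\|>K$, the expected number of such indices is below $\kappa'\mu/2$. Part 1 of the proof of Lemma A.2 holds uniformly in $v$. Thus $\|v\|\le K$ whp.

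**Part 3: Theorem 3.5(b).** Let $\mathcal B$ be a maximal $(t/r_n)$-separated subset of the ball $\|\beta\|\le r_n$. Comparing volumes gives

$$\log|\mathcal B|\ge d\log(r_n^2/t)=(1-o(1))D .$$

Write $L_\beta=dP_\beta/dP=\prod_i\ell_{\beta,i}(y_i)$. On a modified interval, $\ell_{\beta,i}=(1+O(t))g(u_i)$, and elsewhere $\ell_{\beta,i}=1$. So these factors are bounded and bounded away from zero, with $E\ell_{\beta,i}=1$ and $E(\ell_{\beta,i}-1)^2\le Ct$.

Under $P_\beta$, the variable $\log L_\beta$ has mean $\mu(\int g\log g+o(1))$ and variance $O(\mu)$. Since $\rho<1$, Lemma A.3 provides a stable profile and $\varepsilon>0$ such that

$$P_\beta\big(L_\beta\le|\mathcal B|^{1-\varepsilon}\big)\to1\quad\text{uniformly in }\beta.\tag{13}$$

For large $n$, the events $E_\beta=\{\|\tilde\beta-\beta\|\le Kt\}$, $\beta\in\mathcal B$, are disjoint. By (13), $P_\beta(E_\beta)\le o(1)+|\mathcal B|^{1-\varepsilon}P(E_\beta)$. The average over $\mathcal B$ therefore tends to zero.

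**Part 4: Lower bound in Theorem 3.4.** Keep the profile of Part 3, and let $L$ be the average of the $L_\beta$ over $\mathcal B$. We first show that $L$ is rarely exponentially small under $P$.

For distinct $\beta,\tilde\beta\in\mathcal B$, condition (5) shows that the modified intervals meet for only $o(n)$ indices. For the other indices, $E\ell_{\beta,i}\ell_{\tilde\beta,i}=1$. Hence

$$EL_\beta L_{\tilde\beta}\le(1+Ct)^{o(n)}=e^{o(\mu)} .$$

The average of $L_\beta1[L_\beta\le|\mathcal B|]$ thus has second moment at most $1+e^{o(\mu)}$, and by (13) it has mean $1-o(1)$. The Paley–Zygmund inequality gives

$$P(L\ge1/2)\ge e^{-o(\mu)}.\tag{14}$$

Let $L^{(i)}$ be $L$ with the $i$th factors omitted. Then $L/L^{(i)}$ is a convex combination of the $\ell_{\beta,i}(y_i)$, with weights independent of $y_i$. So $\log(L/L^{(i)})$ is bounded, and its second moment given the other responses is at most $Ct$. The Doob martingale of $\log L$ therefore has bounded increments and total conditional variance at most $C\mu$. The inequality of Freedman (1975) yields

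$$P(|\log L-E\log L|\ge z)\le2\exp\Big(-\frac{z^2}{C(\mu+z)}\Big).$$

Together with (14), this gives $E\log L\ge-o(\mu)$, and hence $P(L<e^{-\eta\mu})\to0$ for every $\eta>0$.

Let $N$ be the event that there is no FPC as in Lemma A.2. This event does not depend on $\beta$, so $E[L;N]\le e^{-\kappa\mu}$. Therefore

$$P(N)\le P(L<e^{-\kappa\mu/2})+e^{-\kappa\mu/2}\to0 .$$

Eventually $t\le t_n$. Since $\rho<1$ and $\delta>0$ were arbitrary, the lower bound follows. ∎

### Proof of the Lower Bounds in Theorem 3.3

In case (a), $X'X/n$ converges to the identity in operator norm. By the uniform law of large numbers, the share of indices with $|x_i'v|\le\eta\|v\|$ is at most $C\eta+o_P(1)$, uniformly in $v\ne0$ and $\eta$. So every subsequence has a further subsequence along which the design is almost surely spread. Part 4 above, applied conditionally, gives an FPC of the required size. It has $o(n)$ points and is therefore spurious.

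In case (b), we construct a nearly coplanar set surrounded by a gap and then apply Lemma A.1. Fix a small $\varepsilon>0$ and put

$$k=\Big\lfloor(1-8\varepsilon)\frac{2D}{\log c}\Big\rfloor,\qquad m=d+k,\qquad a=\frac{\varepsilon k}{5n},\qquad\xi=c^{-1/2-3\varepsilon}.$$

Here $D\asymp n$ and $k/n\asymp1/\log c$. Statements below hold for $c$ sufficiently large and then for $n$ sufficiently large. Constants depend only on $\gamma$ and $\varepsilon$.

Let $z_i=(x_{i1},\dots,x_{ip},y_i)\in\mathbb R^d$. Call a pair $(S,w)$ with $|S|=m$ and $|w|=1$ *good* if the following hold.

1. $|z_i'w|>a$ for all $i\notin S$.
2. $\sum_S(z_i'w)^2\le2n\xi^2$.
3. For all $T\subset S$ with $|T|\ge m-k/2$, all $h\in\mathbb R^d$ and all $h_0\in\mathbb R$,
$$\sum_T(z_i'h+h_0)^2\ge\frac n{(\log c)^6}\Big(|h-(h'w)w|^2+\xi^2(h'w)^2+h_0^2\Big).$$

This notion is invariant under simultaneous rotation of $w$ and the $z_i$.

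**Part 1: First moment.** Change the law of the projections $z_i'w$ to $\mathcal N(0,\xi^2)$ for $i\in S$, and condition them on $|z_i'w|>a$ for $i\notin S$. Let $F_{S,w}$ be the likelihood ratio of the changed law. Under this law, property 1 always holds and property 2 holds whp.

Property 3 concerns the least singular value of a matrix with $N=m-\lfloor k/2\rfloor$ rows, $d$ standard Gaussian columns and a column of ones. By rotational invariance, the last column may be replaced by an independent Gaussian column rescaled to length $\sqrt N$. Outside probability $e^{-N/2}$, the scaling factor is at least $1/2$. For an $N\times(d+1)$ standard Gaussian matrix, Rudelson and Vershynin (2009, Theorem 1.1) give

$$P\big(s_{\min}\le\eta(\sqrt N-\sqrt d)\big)\le(C\eta)^{N-d}+e^{-\kappa N}.$$

There are at most $(2en/k)^{k/2}$ sets $T$ of size $N$, and $\sqrt N-\sqrt d\ge k/(4\sqrt n)$. Taking $\eta$ to be a small multiple of $k/n$ proves that property 3 holds whp.

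Let $\bar F$ be the average of $F_{S,w}1[(S,w)\text{ good}]$ over uniform $S$ and $w$. We have shown that $E\bar F\to1$.

**Part 2: Second moment.** Consider two pairs with $q=w'\tilde w$ and $j=|S\cap\tilde S|$. The expectation of $F_{S,w}F_{\tilde S,\tilde w}$ is a product over the points.

- A point in both sets contributes $(1-q^2(1-\xi^2)^2)^{-1/2}$, by Gaussian integration.
- A point in exactly one set contributes at most 1, because reducing the variance makes the gap harder to avoid.
- A point in neither set contributes at most $1+2aq^2$. Indeed, its factor is an even function of a Gaussian variable with mean 1 and variance at most $2a$, so its Hermite expansion has no linear term.

With $j^*=j+\varepsilon k$, it follows that

$$EF_{S,w}F_{\tilde S,\tilde w}\le\max(1-q^2,\xi^2)^{-j^*/2}.$$

For independent uniform pairs, $q$ has density at most $\frac12\sqrt d\,(1-q^2)^{(d-3)/2}$. Let $l=\lceil(1+\varepsilon)k\rceil+3$. The product of the two bounds is at most

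$$\tfrac12\sqrt d\,(1-q^2)^{(d-3-j^*)/2}\quad\text{if }j^*\le d-3,\qquad\tfrac12\sqrt d\,\xi^{-l}\quad\text{otherwise}.$$

The second case requires $|S\setminus\tilde S|\le l$, which has probability at most $\binom nl^2/\binom nm\le e^{-(1-\varepsilon/2)D}$. On the other hand, $\xi^{-l}\le e^{(1-\varepsilon)D}$, since $(1+\varepsilon)(1+6\varepsilon)(1-8\varepsilon)<1-\varepsilon$. Thus $E\bar F^2\le2\sqrt d$, and the Paley–Zygmund inequality gives $P(\bar F\ge1/2)\ge1/(9\sqrt d)$.

Let $Y$ be the contribution to $\bar F^2$ from pairs with $q\ge1/2$. The hypergeometric variable $j$ has mean $m^2/n\le0.6d$, so $j^*>3d/4$ has exponentially small probability. The same bounds now give $EY\le e^{-2\kappa n}$.

**Part 3: A hyperplane that is not nearly vertical.** With probability at least $1/(10\sqrt d)$, both $\bar F\ge1/2$ and $Y\le e^{-\kappa n}$. Suppose that the directions of good pairs can be covered by $N$ balls of radius $1/2$. Two directions in one ball have $q\ge1/2$, so the Cauchy–Schwarz inequality gives $Y\ge\bar F^2/N$. Hence $N\ge e^{\kappa n}/4$.

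By Sudakov's inequality, the expected supremum of an independent standard Gaussian linear form over these directions is at least a constant multiple of $\sqrt{\log N}$. This supremum is a 1-Lipschitz function of the form, and the form has norm at most $2\sqrt n$ whp. So there is a constant $w_0>0$ such that an independent uniform unit vector has inner product at least $w_0$ with a good direction, with conditional probability at least $1/2$.

By rotational invariance, a good pair with last coordinate $w_d\ge w_0$ exists with probability at least $1/(20\sqrt d)$.

The Gaussian isoperimetric inequality says that the $r$-neighborhood of an event of probability $\Phi(z)$ has probability at least $\Phi(z+r)$. (For this and Sudakov's inequality, see Ledoux and Talagrand 1991.) Thus, whp, the data matrix is within Frobenius distance $n^{1/4}$ of a matrix that has such a pair $(S,w)$. Also whp, the matrix with rows $(z_i',1)$ has operator norm at most $4\sqrt n$. The rest of the argument is deterministic.

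**Part 4: The fixed point.** For $v=(h,h_0)$ with $h_d=0$, put $r_i(v)=z_i'(w+h)+h_0$. As $v$ varies, these are the residuals from all regression hyperplanes, multiplied by $w_d$. Lemma A.1 therefore applies to

$$Q(v,t)=\sum_i\big(1-r_i(v)^2/t^2\big)_+-d .$$

Let $t_1=\xi c^{(1+\varepsilon)/2}$ and $\Psi=(t_1/t)^\nu Q$. Consider the compact set

$$|v|\le\xi c^\varepsilon,\qquad\xi\le t\le2t_1 .$$

Here $t\le a/4$. A point outside $S$ can enter the strip only if $|r_i(0)|\le a/2$ or $|r_i(v)-r_i(0)|\ge a/4$. By property 1 and the two norm bounds, the number of such points is at most

$$4\sqrt n/a^2+256n\xi^2c^{2\varepsilon}/a^2\le kc^{-1-\varepsilon}.$$

Since $h_d=0$, we have $|h-(h'w)w|\ge w_0|h|$. Also $(w+h)'w\ge1/2$. Property 3, allowing for the perturbation, gives

$$\sum_Tr_i(v)^2\ge n(|v|^2+\xi^2)/(\log c)^7$$

for all $T\subset S$ with $|T|\ge m-k/2$. Either more than $k/2$ points of $S$ leave the strip, or this bound applies to those that remain. Therefore

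$$Q(v,t)\le k+kc^{-1-\varepsilon}-\min\Big(\frac k2,\ \frac{n(|v|^2+\xi^2)}{t^2(\log c)^7}\Big).\tag{15}$$

On the boundary face $t=2t_1$, we get $\Psi\le2^{-\nu}k(1+c^{-1-\varepsilon})<k(1-1/c)$, because $2\log2>1$.

On the faces $|v|=\xi c^\varepsilon$ and $t=\xi$, the minimum in (15) is at least $kc^{-1+\varepsilon/2}$. Since $(t_1/t)^\nu\le c^\nu\le1+3(\log c)/c$, again $\Psi<k(1-1/c)$.

In the interior, property 2 gives

$$\Psi(0,t_1)\ge k-3nc^{-1-\varepsilon}>k(1-1/c).$$

Lemma A.1 now yields an FPC. At the maximizer, $c^{-\nu}k(1-1/c)\le Q\le k(1+c^{-1-\varepsilon})$, so its size lies between $d+(1-\varepsilon)k$ and $d+2k\le0.6n$. It is spurious, because $|S_0|\ge0.95n$ whp. Finally, $I(c)\sim\frac12\log c$ gives $(M-d)I(c)/D\ge1-10\varepsilon$. Since $\varepsilon$ was arbitrary, the proof is complete. ∎
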